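\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{Remark}{Remark}
\newtheorem*{Remarks}{Remarks}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{An Elementary Proof of Finite Blocklength Bounds\\ for AWGN Channels with Decreasing Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A covert transmitter on an AWGN channel must lower its power $P$ as the blocklength $n$ grows. Yu, Wei and Luo gave normal approximations of converse and achievability bounds for this situation, under maximal probability of error. We derive their bounds from two facts of one-variable calculus: a chi density has a monotone ratio to a Gaussian density, and capacity and dispersion are linked by an exact inequality. The proof needs no Berry--Esseen theorem, asymptotic expansion or change of output measure. We obtain the converse for every bounded power sequence, with $\frac12\log n$ replaced by $\frac12\log(1+nP)$. We obtain the achievability bound as printed for large $n$ when $nP^2\le\frac12\log n$, which includes the covert regime. For general decreasing power the printed bound is false, because it uses the best codeword radius in place of the worst. We prove the corrected bound for every bounded power sequence, fixed truncation parameter and large $n$. If the variance of the Gaussian input is at most $4$, we prove it at every blocklength where it is defined.
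\end{abstract}

\section{Introduction}

In covert communication, Alice wishes to reach Bob while an adversary, Willie, remains unable to tell whether she is transmitting. Over AWGN channels this is governed by the square root law: the number of bits that can be sent reliably and covertly in $n$ channel uses is of order $\sqrt n$, and the power is of order $n^{-1/2}$ \cite{Bash,Wang}. The second-order term for discrete channels was found in \cite{Tahmasbi}. For AWGN channels, the normal approximation of \cite{PPV} is stated for fixed power. Yu, Wei and Luo \cite{YWL} treated a decreasing power $P(n)$. Their main results are a converse bound \cite[Theorem~4]{YWL} and an achievability bound for codewords selected from a Gaussian distribution truncated to a shell \cite[Theorem~6]{YWL}. Our purpose is to give these results a simpler proof.

Earlier proofs of such approximations follow two routes. The first writes an information density as a sum of $n$ independent terms. One passes to a Gaussian output distribution and applies the Berry--Esseen theorem, controlling a third moment as the variance tends to zero. The proof in \cite{YWL} also needs \cite[Lemma~47]{PPV}, a further consequence of the Berry--Esseen theorem, to avoid a logarithmic loss. The later covert results \cite{YYWZ,Liu} rest on the Berry--Esseen theorem too, and have achievability remainders $o(n^{1/4})$ and $O(\log n)$, respectively. For fixed power and average error, see \cite{MJL,TT}. The second route uses Shannon's cones \cite{Shannon}. It gives the sharpest expansions for fixed power and average error \cite{Yavas,Taricco}, which are finer than ours. These rely on a Cornish--Fisher expansion of the noncentral $t$ distribution and on asymptotics for the area of a spherical cap.

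We use cones and replace both expansions by inequalities that hold at finite $n$. The coding arguments are classical. The greedy construction is Feinstein's \cite{Feinstein}, its combination with an angle test appears in \cite{Yang}, and the cone-packing converse is Shannon's. The normal approximation of a chi variable goes back to Fisher \cite{Fisher}, and its use for the noncentral $t$ distribution is old in statistics \cite{JW}. Wallace \cite{Wallace} proved related normal bounds for chi-square and $t$ tails. What this paper adds is the following.
\begin{itemize}
\item A single comparison of densities (Lemma~\ref{lem:chi}) does the work of the central limit theorem in both the converse and the achievability bound. Vanishing power causes no difficulty, since the error of the comparison decreases with the power.
\item An exact inequality (Lemma~\ref{lem:cap}) bounds the measure of a cone directly in terms of capacity and dispersion. It yields an achievability bound with no unspecified constant (Theorem~\ref{thm:ach}).
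\item The formula of \cite[Theorem~6]{YWL} follows, with its constants (Theorem~\ref{thm:YWL}). It holds as printed for large $n$ when $nP^2\le\frac12\log n$. Outside this range it can fail, and we prove a corrected form, for large $n$ in general and for all admissible $n$ when the input variance is at most $4$.
\end{itemize}

Section~II fixes the model, and Section~III contains the three lemmas. Sections~IV and~V treat the converse and the achievability bound. Section~VI checks the covert constraint, and Section~VII concludes.

\section{The Channel Model}

When Alice sends $x\in\mathbb R^n$, Bob and Willie each observe $x$ in additive noise $\mathcal N(0,I_n)$. We write $W(\cdot|x)=\mathcal N(x,I_n)$. For $0<\epsilon<1$, an $(n,M,\epsilon)$ code consists of codewords $x_1,\dots,x_M$ and disjoint sets $D_1,\dots,D_M$ with $W(D_j|x_j)\ge1-\epsilon$ for every $j$. The largest $M$ is denoted by $M_e^*(n,\epsilon,P)$ under the equal power constraint $\|x_j\|^2=nP$, and by $M_m^*(n,\epsilon,P)$ under the maximal power constraint $\|x_j\|^2\le nP$.

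Logarithms are natural. The standard normal density and upper tail are $\varphi$ and $Q$, and $Z$ is a standard normal variable. Put $q=Q^{-1}(\epsilon)$ and
\[
C(P)=\frac12\log(1+P),\qquad V(P)=\frac{P(P+2)}{2(1+P)^2},\qquad
\Lambda(P)=nC(P)-\sqrt{nV(P)}\,q .
\]
The function $V$ is increasing and satisfies $P/(1+P)^2\le V(P)\le\min(P,\frac12)$.

In asymptotic statements we assume $0<P\le P_0$. Unless we say otherwise, the constants in $O(\cdot)$ depend only on $\epsilon$ and $P_0$. Every decreasing power function is covered by taking $P_0=P(1)$.

\section{General Results}

\subsection{Achievability in a General Setting}

The first lemma is Feinstein's argument, and holds for any channel $W$.

\begin{Lemma}\label{lem:greedy}
Let $P_X[\mathsf F]=1$, let $P_Y$ be the induced output distribution, let $\tau\ge0$ be measurable, and let $\beta>0$. Suppose that each $x\in\mathsf F$ has a set $K(x)$ with
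\[
W(K(x)|x)\ge1-\epsilon+\tau(x),\qquad P_Y[K(x)]\le\beta .
\]
Then there is a code in $\mathsf F$ with maximal error at most $\epsilon$ and $M\ge\E[\tau(X)]/\beta$.
\end{Lemma}

\begin{proof}
Suppose $j\ge0$ codewords have been chosen and $j\beta<\E[\tau(X)]$. Let $D$ be the union of their sets $K(x_i)$. Since $\E[W(D|X)]=P_Y[D]\le j\beta$, some $x\in\mathsf F$ has $W(D|x)<\tau(x)$. Add $x$ to the code, with decoding set $K(x)\setminus D$.
\end{proof}

\begin{Remark}
Conditioning the input on $\mathsf F$ and taking optimal tests for the sets $K(x)$ gives \cite[Theorem~1]{YWL}. Randomized tests are included by adjoining an independent uniform variable to the output.
\end{Remark}

\subsection{Cones in the AWGN Channel}

Let $n\ge4$, and put
\[
m=\sqrt{n-2},\qquad \sigma(t)=\sqrt{1+t^2/2},\qquad c(t)=C(t^2).
\]
For $x\ne0$, let $y_\parallel$ be the coordinate of $y$ in the direction of $x$, and let $y_\perp$ be the part of $y$ orthogonal to $x$. For $t\ge0$ define the cone
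$K_t(x)=\{y: y_\parallel>t\|y_\perp\|\}$.
When $x$ is sent and $\|x\|=r$, the output misses this cone with probability
\[
p(r,t)=\PP[r+Z\le t\chi].
\]
Here $\chi$ is independent of $Z$ and has the chi distribution with $n-1$ degrees of freedom. Its density $f(s)$ is proportional to $s^{m^2}e^{-s^2/2}$ on $s>0$.

Every rotation-invariant distribution with no atom at the origin gives the cone the same mass, $a(t)=\PP[Z/\chi>t]$. In particular $a(0)=\frac12$. The density of $Z/\chi$ at $v$ is $\E[\chi\varphi(v\chi)]$. Rescaling the variable of integration by $\sqrt{1+v^2}$ shows that this equals $(1+v^2)^{-n/2}\,\E\chi/\sqrt{2\pi}$. Thus
\begin{equation}\label{eq:a}
a(t)=\frac{\E\chi}{\sqrt{2\pi}}\int_t^\infty e^{-nc(v)}\,dv .
\end{equation}

\begin{Lemma}\label{lem:chi}
We have $m\le\E\chi\le\sqrt{n-1}$ and, for all $r,t\ge0$,
\begin{equation}\label{eq:chi}
0\le p(r,t)-Q\!\left(\frac{r-tm}{\sigma(t)}\right)\le\frac{t}{5m}.
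\end{equation}
\end{Lemma}

\begin{proof}
Let $G\sim\mathcal N(m,\frac12)$ be independent of $Z$, with density $g$. For $s>0$,
\[
\Big(\log\frac fg\Big)'(s)=\frac{m^2}{s}-s+2(s-m)=\frac{(s-m)^2}{s}\ge0 .
\]
So $f-g$ changes sign once on $\mathbb R$, from negative to positive. Hence $H(s)=\PP[\chi>s]-\PP[G>s]$ is nonnegative. As $\E\chi^2=n-1=m^2+1$,
\[
0\le\int H(s)\,ds=\E\chi-m\le\sqrt{m^2+1}-m\le\frac1{2m}.
\]
The $Q$-term in \eqref{eq:chi} is $\PP[r+Z\le tG]$. The difference in \eqref{eq:chi} is therefore
\[
\E\,Q(r-t\chi)-\E\,Q(r-tG)=\int t\,\varphi(r-ts)H(s)\,ds ,
\]
and $0\le\varphi\le\frac25$ finishes the proof.
\end{proof}

\begin{Lemma}\label{lem:cap}
Let $P>0$, and write $\rho=\sqrt P$, $C=C(P)$, $V=V(P)$ and $w(t)=(\rho-t)/\sigma(t)$. For all $t\ge0$,
\begin{equation}\label{eq:key}
c(t)\ge C-\sqrt V\,w(t),
\end{equation}
and, if $n\ge15$,
\begin{equation}\label{eq:cap}
\frac1{a(t)}\ge2\sqrt{nV}\,\exp\!\big\{(n-3)\big(C-\sqrt V\,w(t)\big)\big\}.
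\end{equation}
\end{Lemma}

\begin{proof}
We have $c'(v)=v/(1+v^2)=\sqrt{V(v^2)}/\sigma(v)$, and both $V(v^2)$ and $\sigma(v)$ increase on $v\ge0$. Thus $c'\le\sqrt V/\sigma(t)$ on $[t,\rho]$ if $t\le\rho$, and $c'\ge\sqrt V/\sigma(t)$ on $[\rho,t]$ if $t\ge\rho$. In both cases $C-c(t)=\int_t^\rho c'\le\sqrt V\,w(t)$, which is \eqref{eq:key}.

Next, $-w'(v)=(1+\rho v/2)/\sigma(v)^3\ge e^{-3c(v)}$. By \eqref{eq:a} and \eqref{eq:key},
\[
a(t)\le\sqrt{\frac n{2\pi}}\int_t^\infty e^{-(n-3)(C-\sqrt Vw(v))}\,\big(-w'(v)\big)\,dv
\le\sqrt{\frac n{2\pi}}\;\frac{e^{-(n-3)(C-\sqrt Vw(t))}}{(n-3)\sqrt V}.
\]
Finally, $\sqrt{2\pi}\,(n-3)\ge2n$ for $n\ge15$.
\end{proof}

\section{Converse Bound in the AWGN Channel}

The left inequality in \eqref{eq:chi} has no error term. With Shannon's cone-packing argument it gives the converse.

\begin{Theorem}\label{thm:conv}
Fix $\epsilon\in(0,1)$ and $P_0$. For all $n\ge1$ and $0<P\le P_0$,
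\[
\log M_e^*(n,\epsilon,P)\le\log M_m^*(n,\epsilon,P)\le\Lambda(P)+\frac12\log(1+nP)+O(1).
\]
\end{Theorem}

The proof is in Appendix~\ref{app:conv}.

\begin{Remark}
Since $\log(1+nP)\le\log n+O(1)$, this contains \cite[Theorem~4]{YWL} and its maximal power version. When $P$ is of order $n^{-1/2}$, the logarithmic term drops from $\frac12\log n$ to $\frac14\log n$.
\end{Remark}

\section{Achievability Bound in the AWGN Channel}

\subsection{An Explicit Normal Approximation}

\begin{Theorem}\label{thm:ach}
Let $P>0$ and $4(1+\sqrt P)/\sqrt n\le\eta<\epsilon<1$. Let $P_X$ be any rotation-invariant distribution on $\{\|x\|^2\ge nP\}$, and let $\mathsf F$ be a subset of that region with $P_X[\mathsf F]=1$. There is an $(n,M,\epsilon)$ code with codewords in $\mathsf F$ and
\begin{equation}\label{eq:ach}
\log M\ge nC(P)-\sqrt{nV(P)}\,Q^{-1}(\epsilon-\eta)+\log\big(\eta\sqrt{nV(P)}\big).
\end{equation}
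In particular, \eqref{eq:ach} holds for $M=M_e^*(n,\epsilon,P)$.
\end{Theorem}

\begin{proof}
The hypothesis forces $n\ge17$. Keep the notation of Lemma~\ref{lem:cap}, and put
\[
z=Q^{-1}(\epsilon-\eta),\qquad u=\frac{Q^{-1}(\epsilon-2\eta/3)}{\sqrt n}.
\]
Since $|Q'|\le1/\sqrt{2\pi}$, we have $\sqrt n\,(z-\sqrt n\,u)\ge\sqrt{2\pi n}\,\eta/3\ge3(1+\rho)$. Also $u\ge-\frac15$. Indeed, if $u<0$, then $2\eta/3<Q(\sqrt n|u|)\le2/(5\sqrt n|u|)$ by the bound $Q(s)\le\varphi(s)/s$, while $\eta\sqrt n\ge4$. Taking $t=0$ in \eqref{eq:key} gives $C\le\rho\sqrt V$, so $3(C-\sqrt Vu)\le3(1+\rho)\sqrt V$. These estimates combine to give
\begin{equation}\label{eq:shift}
(n-3)(C-\sqrt V\,u)\ge nC-\sqrt{nV}\,z .
\end{equation}

The function $w$ decreases from $\rho$ to $-\sqrt2$, so there is a least $t\ge0$ with $w(t)\le u$. Let $M_0$ be the exponential of the right side of \eqref{eq:ach}. By \eqref{eq:cap} and \eqref{eq:shift},
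\[
M_0\le\frac{\eta}{2a(t)} .
\]
If $t=0$, then $M_0\le\eta<1$, and one codeword suffices.

If $t>0$, then $w(t)=u$. Hence $t=\rho-u\sigma(t)\le\rho+(1+t)/5$, and so $t\le\frac54(1+\rho)$. For $r\ge\sqrt n\,\rho$ we have $r-tm\ge\sqrt n\,(\rho-t)$. As $m\ge\sqrt n/2$, Lemma~\ref{lem:chi} gives
\[
p(r,t)\le Q(\sqrt n\,u)+\frac{1+\rho}{4m}\le\epsilon-\frac{2\eta}3+\frac\eta8\le\epsilon-\frac\eta2 .
\]
The output distribution $P_Y$ is rotation invariant, so $P_Y[K_t(x)]=a(t)$. Lemma~\ref{lem:greedy}, with $K(x)=K_t(x)$ and $\tau=\eta/2$, gives $M\ge\eta/(2a(t))\ge M_0$.
\end{proof}

\begin{Corollary}\label{cor}
Fix $\epsilon\in(0,1)$ and $P_0$. For all $n\ge1$ and $0<P\le P_0$,
\[
\log M_e^*(n,\epsilon,P)\ge\Lambda(P)-O(1).
\]
\end{Corollary}

\begin{proof}
Put $\eta=4(1+\sqrt{P_0})/\sqrt{nV(P)}$. If $\eta\le\epsilon/2$, apply \eqref{eq:ach} and use $Q^{-1}(\epsilon-\eta)=q+O(\eta)$. Otherwise $nP=O(1)$, so $\Lambda(P)=O(1)$, and one codeword suffices.
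\end{proof}

\subsection{The Bound of Yu, Wei and Luo}

Let $0<\mu<1$. In \cite{YWL}, the candidates for codewords have distribution $\mathcal N(0,\mu PI_n)$, and the codewords lie in the shell
\[
\bar{\mathsf F}_n=\{x:\mu^2nP\le\|x\|^2\le nP\}.
\]
For $\mu^2P\le R\le P$, define
\[
S_R=\frac{\mu P(1-Z^2)+2\sqrt R\,Z}{2(1+\mu P)},\qquad
\hat V_R=\E S_R^2=\frac{2R+\mu^2P^2}{2(1+\mu P)^2},\qquad
B_R=\frac{6\,\E|S_R|^3}{\hat V_R^{3/2}} .
\]
The expression in \cite[Theorem~6]{YWL} is
\begin{equation}\label{eq:L}
\begin{split}
L(R,\tau_0)={}&nC(\mu P)+\frac{n(R-\mu P)}{2(1+\mu P)}
+\sqrt{n\hat V_R}\;Q^{-1}\!\Big(1-\epsilon+\frac{2B_R}{\sqrt n}\Big)\\
&+\log\tau_0+\frac12\log n-\log\bigg[\frac{2\log2}{\sqrt{2\pi\hat V_R}}+4B_R\bigg].
\end{split}
\end{equation}
Call $(R,\tau_0)$ \emph{admissible} if $0<\tau_0\le B_R/\sqrt n<\epsilon/2$. This is the condition on $\tau_0$ and $R$ in that theorem, together with the requirement that $Q^{-1}$ be defined. The theorem asserts that $\log M_m^*\ge\sup_{\tau_0}L(R^*,\tau_0)$, where $R^*$ is said to \emph{maximize} $L$. The argument in \cite{YWL} divides by the largest false alarm probability in the shell, so it leads to the $R^*$ that \emph{minimizes} $L$. We treat both forms.

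\begin{Theorem}\label{thm:YWL}
Let $0<\epsilon,\mu<1$, and let $(R,\tau_0)$ be admissible. In each of the following cases there is an $(n,M,\epsilon)$ code in $\bar{\mathsf F}_n$ with $\log M\ge L(R,\tau_0)$.
\begin{enumerate}
\item[(a)] $R=\mu P\le4$, with no further condition on $n$.
\item[(b)] $R=\mu P$, $P\le P_0$ and $n\ge n_0(\epsilon,\mu,P_0)$.
\item[(c)] $R$ is arbitrary, $nP^2\le\frac12\log n$ and $n\ge n_0(\epsilon)$.
\end{enumerate}
\end{Theorem}

The proof, in Appendix~\ref{app:YWL}, only compares \eqref{eq:L} with the bounds already obtained.

\begin{Remarks}\leavevmode
\begin{itemize}
\item Case (c) gives the bound with the maximizing $R^*$ and the supremum over $\tau_0$. It applies for large $n$ whenever $P(n)=O(n^{-1/2})$.
\item Cases (a) and (b) give the corrected bound $\log M\ge\min_{\mu^2P\le R\le P}L(R,\tau_0)$, for every $\tau_0$ admissible throughout the shell, since the minimum is at most $L(\mu P,\tau_0)$.
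\item The codewords may be selected from Gaussian candidates. In case (a), apply Theorem~\ref{thm:ach} to $\mathcal N(0,\mu PI_n)$ conditioned on $\mu nP\le\|x\|^2\le nP$. In case (b), condition on $\frac{1+\mu}2nP\le\|x\|^2\le nP$. Truncation costs nothing, because the mass of a cone does not depend on the radial distribution.
\item Our $\hat V_R$ is the one computed in \cite[Appendix~B]{YWL}. The statement of the theorem there has $P$ in place of $\mu P$ in $\hat V_R$, apparently a misprint. The proofs of (b) and (c) use only $\hat V_R=R+O(P^2)$ and $B_R=O(1)$, so they apply to either definition.
\end{itemize}
\end{Remarks}

\subsection{Discussion of the Restrictions}

The maximizing form fails for some decreasing powers. By Taylor's theorem,
\begin{equation}\label{eq:tangent}
\frac{(R-\mu P)^2}{4(1+P)^2}\le C(\mu P)+\frac{R-\mu P}{2(1+\mu P)}-C(R)\le\frac{(R-\mu P)^2}4 .
\end{equation}
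Fix $\mu$, and take $P=n^{-1/4}$ and $\tau_0=\min_RB_R/\sqrt n$. With either definition of $\hat V_R$, the quantity $B_R$ stays between two positive constants (see Appendix~\ref{app:YWL}), and so
\[
L(P,\tau_0)\ge nC(P)+\tfrac1{16}(1-\mu)^2n^{1/2}-O(n^{3/8}).
\]
Theorem~\ref{thm:conv} gives $\log M_m^*\le nC(P)+O(n^{3/8})$, which is smaller for large $n$. Some restriction on $P$ is therefore necessary in (c).

For codes in $\bar{\mathsf F}_n$, even the minimizing form cannot hold for all $n$, $\mu$ and $P$ at once. Fix a large $n$ and $\tau_0=6/\sqrt n$. Let $P\to\infty$ with $\mu=1-(nP)^{-1/2}$, so that the shell has thickness $1$. In this paragraph constants may depend on $n$. Each decoding set has a part of volume bounded below that lies within bounded distance of its codeword. Comparing volumes gives $M=O(P^{(n-1)/2})$, whereas $\min_RL(R,\tau_0)=\frac n2\log P-O(1)$. So a bound on the power, as in (a), or a threshold on $n$, as in (b), is needed. We do not claim that the constant $4$ is optimal.

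\section{Application in Covert Communication}

Gaussian codewords are used in \cite{YWL} to make the total variation distance at Willie tractable. It is also easy to bound for the codes above. As in \cite{YWL}, we do not limit the secret key. Take an equal power code, and let the key be a uniformly random rotation, which Alice applies and Bob undoes. For every message, the transmitted vector $X$ is then uniform on the sphere $\|x\|^2=nP$.

Let $\PP_1$ and $\PP_0$ be Willie's distributions with and without transmission. Let $X'$ be an independent copy of $X$, and let $U$ be one coordinate of a uniform unit vector. The odd moments of $U$ vanish, and
\[
\E U^{2k}=\frac{(2k-1)!!}{n(n+2)\cdots(n+2k-2)}\le\frac{(2k-1)!!}{n^k}.
\]
The standard second-moment bound on the total variation distance $V_T$ gives
\[
1+4V_T(\PP_1,\PP_0)^2\le\int\Big(\frac{d\PP_1}{d\PP_0}\Big)^2d\PP_0=\E e^{\langle X,X'\rangle}=\E e^{nPU}\le e^{nP^2/2}.
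\]
Thus $V_T(\PP_1,\PP_0)\le\delta$ when $P=\sqrt{2\log(1+4\delta^2)/n}$. For fixed $\epsilon,\delta\in(0,1)$, Corollary~\ref{cor} shows that this power supports a covert throughput
\[
\log M\ge\frac{nP}2-\sqrt{nP}\,Q^{-1}(\epsilon)-O(1).
\]

\section{Conclusion}

With cone decoding, the AWGN coding problem involves only one normal and one chi variable. Two elementary inequalities then place $\log M_m^*$ between $\Lambda(P)-O(1)$ and $\Lambda(P)+\frac12\log(1+nP)+O(1)$, uniformly over bounded powers. This recovers the converse of \cite{YWL}. It also recovers the achievability bound for large $n$, as printed in the covert regime and in corrected form for any decreasing power.

\appendices

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Appending coordinates to equalize the energies shows that $M_m^*(n,\epsilon,P)\le M_e^*(n',\epsilon,P)$ for every $n'>n$. Replacing $n$ by $n+1$ changes the claimed bound by $O(1)$. So it suffices to treat equal power codes with $n\ge4$ and $m>2|q|$. Put $\rho=\sqrt P$ and $r=\sqrt n\,\rho$.

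We first recall Shannon's argument \cite{Shannon} that
\begin{equation}\label{eq:shannon}
p(r,t)\ge\epsilon\quad\Longrightarrow\quad M\le1/a(t).
\end{equation}
The maximum likelihood decoder has average error at most $\epsilon$ and depends only on the direction of the output. It partitions the unit sphere into sets $D_1,\dots,D_M$. When $x$ is sent, the direction has a density $h_x(\theta)$ with respect to the uniform probability measure $\nu$. This density is proportional to $\int_0^\infty s^{n-1}e^{-s^2/2+s\langle\theta,x\rangle}ds$, so it increases with $\langle\theta,x\rangle$. Let $\lambda>0$ be its value on the boundary of $K_t(x)$. The integral $\int_D(h_x-\lambda)\,d\nu$ is largest when $D$ is the cap cut out by $K_t(x)$. Summing over the codewords gives
\[
M(1-\epsilon)-\lambda\le M\big(1-p(r,t)-\lambda a(t)\big),
\]
which proves \eqref{eq:shannon}.

Let $t\ge0$ be least with $r-tm\le q\sigma(t)$. Since $\sigma(t)\le1+t$, it exists, and $t\le2(r+|q|)/m=O(1)$. Lemma~\ref{lem:chi} gives $p(r,t)\ge\epsilon$, so $M\le1/a(t)$. If $t=0$, then $M\le2$ and $nP\le q^2$, and the claim follows.

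Otherwise $r-tm=q\sigma(t)$, that is,
\[
\sqrt n\,(t-\rho)=-q\sigma(t)+O(n^{-1/2}).
\]
Thus $t-\rho=O(n^{-1/2})$. As $|\sigma'|\le1$, it follows that $t-\rho=-q\sigma(\rho)/\sqrt n+O(1/n)$. Since $c'(\rho)\sigma(\rho)=\sqrt{V(P)}$ and $|c''|\le1$,
\[
nc(t)=\Lambda(P)+O(1).
\]
Finally, restrict the integral in \eqref{eq:a} to $[t,t+\ell]$, where $\ell=1/(\sqrt n+nt)$. Because $c'(v)\le v$, on this interval $nc(v)\le nc(t)+n\ell(t+\ell)\le nc(t)+2$. With $\E\chi\ge m$, we get
\[
\log M\le nc(t)+\log(1+\sqrt n\,t)+O(1)\le\Lambda(P)+\tfrac12\log(1+nP)+O(1).
\]
This completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:YWL}}\label{app:YWL}

Jensen's inequality gives $B_R\ge6$. Also $B_R$ is at most an absolute constant, because $b_1(1-Z^2)+b_2Z$ has variance $2b_1^2+b_2^2$ and $L^3$ norm $O(|b_1|+|b_2|)$. Since $\tau_0\sqrt n\le B_R$ and $\sqrt{2\pi}\le4\log2$, the second line of \eqref{eq:L} is at most $\log(2B_R\hat V_R^{1/2})$. With $\eta=2B_R/\sqrt n$, therefore,
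\begin{equation}\label{eq:Lup}
L(R,\tau_0)\le nC(\mu P)+\frac{n(R-\mu P)}{2(1+\mu P)}-\sqrt{n\hat V_R}\,Q^{-1}(\epsilon-\eta)+\log\Big(\eta\sqrt{n\hat V_R}\Big).
\end{equation}

\emph{Case (a).} At $R=\mu P$ we have $\hat V_R=V(\mu P)$, so the right side of \eqref{eq:Lup} is that of \eqref{eq:ach} at power $\mu P$. Theorem~\ref{thm:ach} applies, since $\epsilon>\eta\ge12/\sqrt n\ge4(1+\sqrt{\mu P})/\sqrt n$.

In the other two cases we use that $Q^{-1}(\epsilon-\eta)\ge q$, and that the last term of \eqref{eq:Lup} is at most $\frac12\log P+O(1)$.

\emph{Case (b).} Let $P'=(1+\mu)P/2$ and $\kappa=(1-\mu)/(4(1+P_0))$. Then $C(P')-C(\mu P)\ge\kappa P$. Also $\frac12\log P\le\sqrt{nP}-\frac12\log n$. Hence
\[
\Lambda(P')-L(\mu P,\tau_0)\ge\kappa nP-O(1+\sqrt{nP})+\tfrac12\log n .
\]
The first two terms on the right have a sum bounded below by a constant depending on $\epsilon,\mu,P_0$. So the right side tends to infinity uniformly in $P$. Corollary~\ref{cor} at power $P'$ gives the code.

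\emph{Case (c).} Here $P\le1$, so we take $P_0=1$. Both $\hat V_R$ and $V(R)$ equal $R+O(P^2)$, so their square roots differ by $O(P)$. By \eqref{eq:tangent} and \eqref{eq:Lup},
\[
L(R,\tau_0)-\Lambda(R)\le\frac{nP^2}4+O(1+\sqrt n\,P)+\frac12\log P\le-\frac18\log n+O\big(\sqrt{\log n}\big).
\]
This tends to $-\infty$ uniformly in $\mu$, $P$, $R$ and $\tau_0$. Corollary~\ref{cor} at power $R$ gives the code. \hfill$\square$

\end{document}
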